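# Linear interpolation of the FDH with a universal limit law in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of an efficiency score at a point where a monotone, possibly nonconvex, frontier is differentiable with nonzero slopes and the data have a positive continuous density. Jeong and Simar interpolated the vertices of the Free Disposal Hull (FDH) and proposed a one-parameter approximation to the law of the resulting estimator. We derive its actual limit and show that this approximation is not valid in general when there are two or more inputs.

We then introduce interpolations of order $k$. They run from the FDH ($k=1$) to the DEA estimator ($k=n$) and contain the Jeong–Simar estimator in the bivariate case. With $d$ inputs and outputs in total and $k$ fixed, the standardized error converges in total variation to a law depending only on $d$ and $k$. When $k$ may grow, this approximation holds uniformly over frontiers with modulus of differentiability $\omega$ if and only if $k\,\omega((k/n)^{1/d})\to0$. In this range the error is of order $n^{-1/d}k^{-(d-1)/d}$, and we obtain asymptotically exact confidence intervals without estimating slopes. Outside it, no estimator has such an approximation at that scale. Finally, for fixed $k$ and $d\to\infty$, the limiting error is $(k-1)^{k-1}/k^k$ times that of the FDH.

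**Key words:** Nonconvex frontiers; Free disposal hull; Poisson process; Confidence intervals.

**AMS Classification:** 62G05, 62G15, 62G20, 62P20

## 1 Introduction

In productivity analysis a firm uses inputs $x\in\mathbb R^p_+$ to obtain outputs $y\in\mathbb R^q_+$, and the feasible plans form a production set $\Psi$. We assume free disposability: a feasible plan stays feasible when inputs increase or outputs decrease. We do not assume convexity. The input efficiency score of Farrell (1957) is
$$\theta(x,y)=\inf\{\theta\ge0:(\theta x,y)\in\Psi\}.$$
It must be estimated from $n$ observed firms, all lying in $\Psi$. Put $d=p+q$.

The Free Disposal Hull (FDH) of Deprins, Simar and Tulkens (1984) is the smallest free disposal set containing the data. Its scores converge at rate $n^{1/d}$ to a Weibull law with one unknown scale (Park, Simar and Weiner, 2000). Its convex hull, the Data Envelopment Analysis (DEA) estimator, has the better rate $n^{2/(d+1)}$ for smooth convex $\Psi$ (Kneip, Park and Simar, 1998), but is in general inconsistent without convexity.

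Jeong and Simar (2006), henceforth JS, proposed the linearly interpolated FDH (LFDH), which joins the FDH vertices along a Delaunay triangulation. Their main result, Theorem 4.1, states that its error multiplied by $n^{1/d}$ has a limit law that can be simulated once a single scale $\kappa$ is known. They documented the gain over the FDH by simulation.

Several other estimators convexify the data locally. Kuosmanen (2001) admits the convex combinations that dominate no efficient firm; see Kuosmanen, Monge, Ruiz and Zhou (2026) for a recent development. Chavas and Kim (2015) convexify within neighbourhoods, as do the local convex hulls of Getz and Wilmers (2004) and Aaron and Bodart (2016). We know of no pointwise limit law for these estimators.

Limit theory does exist for the rolling ball (Hall, Park and Turlach, 2002) and for local linear envelopes. In particular, Hall and Van Keilegom (2009) obtain the rate $n^{2/(d+1)}$ and a limit law in any dimension, and their limit is a scale family under undersmoothing. They use a Euclidean bandwidth, a twice continuously differentiable boundary and Hölder conditions on the error density. Thus the DEA rate is already known to be attainable without convexity.

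Our aim is an interpolation of the FDH that uses only dominance between firms and has a one-parameter limit theory in all dimensions. We assume only that, at the frontier point of interest, the frontier is differentiable with nonzero slopes and the density is positive and continuous. We prove the following.

1. The Delaunay interpolation has a limit law, but for $p\ge2$ it is not in general the one stated by JS (Proposition 2.1).
2. Interpolating within groups of at most $k$ firms that dominate a common plan gives a limit $W_{d,k}$ free of the model, for all $p,q$ and every fixed $k$. The bivariate theorem of JS is the case $d=k=2$. The same approximation remains valid for growing $k$, with a faster rate, as far as the smoothness of the frontier permits (Theorem 4.1).
3. No estimator has a uniform approximation of this kind beyond that range of rates (Theorem 4.2).
4. For fixed $k$, $W_{d,k}\to(k-1)^{k-1}/k^k$ as $d\to\infty$, whereas the FDH limit tends to 1 (Theorem 5.1). In high dimension, interpolating pairs already divides the limiting error by four.

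Section 2 gives the assumptions and treats the FDH and LFDH estimators. Section 3 defines the new estimator. Section 4 contains its asymptotic distribution and the confidence intervals. Section 5 measures the gain over the FDH, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 The FDH and LFDH estimators

We write a plan as $w=(x,-y)\in\mathbb R^d$, so that $w$ dominates $c$ when $w\le c$ componentwise. Adding plans with negative outputs changes no score, so we take $\Psi$ closed with $\Psi+\mathbb R^d_+=\Psi$.

For a vector $\xi$, let $\xi^{(j)}$ be its components, $\sigma(\xi)$ their sum, and $\xi^+,\xi^-$ its positive and negative parts. We write $|\xi|$ for the $\ell^1$ norm, $\|\xi\|$ for the Euclidean norm, $\vee$ for the componentwise maximum and $\mathbf 1$ for the vector of ones.

Fix $(x_0,y_0)$ with positive components, and set
$$\theta_0=\theta(x_0,y_0),\qquad w_0=(\theta_0x_0,-y_0),\qquad v=(x_0,0).$$
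Fix also a constant $K$ and two nondecreasing functions $\omega,\eta$ tending to 0 at 0, with $\omega$ concave and positive on $(0,\infty)$.

**Assumption 1.** There is $a\in[1/K,K]^d$ with $a'v=1$ such that, whenever $r=|w-w_0|\le1/K$,
$$a'(w-w_0)>r\omega(r)\ \Rightarrow\ w\in\Psi\ \Rightarrow\ a'(w-w_0)\ge-r\omega(r).$$

**Assumption 2.** The observations $w_1,\dots,w_n$ are iid with a density $f$ vanishing outside $\Psi$. There is $f_0\in[1/K,K]$ such that $|f(w)-f_0|\le\eta(r)$ for $w\in\Psi$ with $r=|w-w_0|\le1/K$.

Let $\mathcal P$ be the class of all such models $(\Psi,f)$. A model satisfying Assumptions 1–2 of JS near $w_0$ belongs to $\mathcal P$ for some $K,\omega,\eta$, with $a=-\theta_0\nabla_w\theta(w_0)$. A twice differentiable frontier corresponds to $\omega(r)=Lr$ for a constant $L$.

Let $N(c)=\#\{i:w_i\le c\}$, and define
$$\hat\theta_{(m)}=\inf\{\theta:N((\theta x_0,-y_0))\ge m\}.$$
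The FDH score is $\hat\theta_n=\hat\theta_{(1)}$. Its Weibull limit reads
$$\Pr\{(n\mu)^{1/d}(\hat\theta_n-\theta_0)>t\}\to\exp(-t^d),\qquad \mu=\frac{f_0}{d!\prod_ja^{(j)}}. \tag{2.1}$$

We next recall the estimator of JS. Call an observation a *vertex* if no other observation dominates it. Let $\pi$ be the orthogonal projection on $v^\perp$ and put $z_i=\pi(w_i-w_0)$, which does not involve $\theta_0$. Choose probability weights $\gamma_i$ on the vertices that
$$\text{minimize }\sum\gamma_i\|z_i\|^2\quad\text{subject to }\sum\gamma_iz_i=0. \tag{2.2}$$
Then $\sum\gamma_iw_i=(\bar\theta_nx_0,-y_0)$ defines $\bar\theta_n$. In the notation of JS, $\|x_0\|\bar\theta_n=\hat g_{\rm LFDH}(0)$.

Their Theorem 4.1 compares this estimator with its version computed from a uniform sample on a region $\mathcal B_\kappa=\kappa\mathcal B_1$. Here $\kappa=(|\prod_j\partial_jg(0)|/f_0)^{1/d}$, and $g$ describes the frontier over an orthonormal basis of $v^\perp$. Since the estimator is scale equivariant, the theorem, as used in their Section 4.2, asserts that at a given $(x_0,y_0)$
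$$n^{1/d}(\bar\theta_n-\theta_0)\to\kappa W^*\ \text{ in law, with }W^*\text{ free of the model}. \tag{2.3}$$

To describe the actual limit, apply (2.2) to a Poisson process of intensity $f_0$ on $\{a'w\ge0\}$, with $z_i=\pi w_i$. Put $D(a,f_0)=\sum\gamma_i\,a'w_i$.

**Proposition 2.1.** *Uniformly over $\mathcal P$, the total variation distance between the laws of $n^{1/d}(\bar\theta_n-\theta_0)$ and $D(a,f_0)$ tends to zero. Moreover $\Pr\{D(a,f_0)\le t\}\to0$ as $t\downarrow0$, uniformly over $\mathcal P$. If $p\ge2$, no $W^*$ satisfies (2.3) for all linear frontiers with nonzero slopes $\partial_jg$.*

The change of variables by which JS standardize the slopes preserves, in general, neither the dominance order nor the Euclidean balls behind the triangulation. This suggests an interpolation built on dominance alone.

## 3 The LFDH estimator of order $k$

### 3.1 Main idea

Call a nonempty finite set $S$ of observations a *group* if it is the set of all observations dominating some plan. Equivalently, no observation outside $S$ dominates $\bigvee S$. We allow convex combinations only inside small groups:
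$$\widehat\Psi_k=\bigcup_{S\text{ a group},\ \#S\le k}\big(\operatorname{conv}S+\mathbb R^d_+\big). \tag{3.1}$$
These are free disposal sets, and
$$\widehat\Psi_{\rm FDH}=\widehat\Psi_1\subset\widehat\Psi_2\subset\dots\subset\widehat\Psi_n=\widehat\Psi_{\rm DEA}.$$
Only the undominated members of a group matter in (3.1), and these are FDH vertices. Groups are related to the primitive sets of Scarf (1973), which correspond to the $d$ vertices forming a corner of the FDH staircase.

The construction commutes with translations and with changes of units, so the tangent plane can be brought to $\{\sigma=0\}$. Because $\widehat\Psi_k$ is a free disposal set, the event that a score is at most $t$ is the event that one given plan belongs to it. For a Poisson process above a plane, the probability of that event depends only on the height of the plan. This removes the direction of measurement from the limit.

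### 3.2 Definition of the estimator

Our assumptions say nothing about the frontier far from $w_0$. A flat face there could carry groups with few members but a large diameter, and we exclude these by a safeguard. Let $\hat w=(\hat\theta_nx_0,-y_0)$ and $M=\lceil\sqrt{nk}\rceil$. For a set $S$ of observations, let
$$\theta_S=\inf\{\theta:(\theta x_0,-y_0)\in\operatorname{conv}S+\mathbb R^d_+\}$$
be the DEA score with reference set $S$, where $\inf\emptyset=\infty$. The *LFDH score of order $k$* is
$$\tilde\theta_{n,k}=\min\Big[\hat\theta_n,\ \inf\big\{\theta_S:\ S\text{ a group},\ \#S\le k,\ N\big(\hat w\vee\textstyle\bigvee S\big)\le M\big\}\Big]. \tag{3.2}$$
It does not depend on the units of measurement. It decreases from the FDH score at $k=1$ to the DEA score at $k=n$. There are at most $n^d$ groups, and each one used requires a linear program with at most $k$ weights.

**Remark 1.** Let $p=q=1$. Almost surely, two incomparable observations form a group exactly when they are consecutive vertices. So $\widehat\Psi_2$ is bounded by the polygonal line through the vertices. If $y_0$ lies between the outputs of two consecutive vertices, that pair satisfies $\bigvee S\ge\hat w$ and passes the safeguard. Hence $\tilde\theta_{n,2}=\bar\theta_n$ with probability tending to one.

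**Remark 2.** The proof of Theorem 4.1 uses nothing about the direction $v$ except $v\ge0$ and $a'v=1$. Output scores are covered by taking $v=(0,y_0)$ and reversing the sign of the error.

## 4 Asymptotic distribution

### 4.1 Asymptotics of the order-$k$ estimator

Let $\Pi$ be a Poisson process of intensity $d!$ on $\{\xi\in\mathbb R^d:\sigma(\xi)\ge0\}$. The mean number of its points dominating $c$ is $(\sigma(c)^+)^d$. Let $H_k$ be the set (3.1) built from $\Pi$, and define
$$W_{d,k}=\inf\{t:t\mathbf 1/d\in H_k\}.$$
For $k=1$ this is the Weibull variable in (2.1).

For large $k$ we need a second process. Let $(z_i,u_i)$ be the points of a Poisson process of intensity $d!$ on $\{\sigma(z)=0\}\times(0,\infty)$, the hyperplane being parametrized by its first $d-1$ coordinates. For $b>0$ put
$$V(b)=\inf\Big\{\sum\gamma_iu_i:\ \sum\gamma_iz_i=0,\ \ \sigma\Big(\bigvee_{\gamma_i>0}z_i\Big)\le b\Big\}, \tag{4.1}$$
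where $\gamma$ runs over probability weights with finite support. Set $W_{d,\infty}=V(1)$.

For orders $1\le k_n\le n$, write
$$h_n=(k_n/n)^{1/d},\qquad \ell_n=h_n/k_n=n^{-1/d}k_n^{-(d-1)/d}.$$

**Theorem 4.1.** *Let $p,q\ge1$, and let $\mathcal P$ be the class defined by Assumptions 1–2.*

*(i) The variables $W_{d,k}$, $1\le k\le\infty$, have continuous distributions on $(0,\infty)$, and $k^{1-1/d}W_{d,k}\to W_{d,\infty}$ in law as $k\to\infty$.*

*(ii) If $k_n\omega(h_n)\to0$, then*
$$\sup_{\mathcal P}\sup_t\Big|\Pr\big\{(n\mu)^{1/d}(\tilde\theta_{n,k_n}-\theta_0)\le t\big\}-\Pr\{W_{d,k_n}\le t\}\Big|\to0. \tag{4.2}$$
*For fixed $k$ the condition always holds, and the convergence holds in total variation.*

*(iii) If $k_n\omega(h_n)=O(1)$, then $\tilde\theta_{n,k_n}-\theta_0=O_P(\ell_n)$ uniformly over $\mathcal P$.*

Thus, under the assumptions of JS alone, the constant in front of $n^{-1/d}$ can be made as small as we wish by choosing a large fixed $k$. If $k_n\to\infty$ in (iii), Proposition 2.1 shows that the ratio of our error to that of $\bar\theta_n$ tends to zero in probability.

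The condition in (ii) cannot be weakened, for this estimator or any other. The proof adapts an idea of Pfanzagl (2000) on the impossibility of locally uniform limit laws at optimal nonparametric rates.

**Theorem 4.2.** *Let $K$ be large enough, depending on $(x_0,y_0)$. Suppose there are estimators $\theta^*_n$ and, for each $(a,f_0)$, a tight sequence of laws $G_{n,a,f_0}$ with the following property: the Lévy distance between the law of $(\theta_n^*-\theta_0)/\ell_n$ and $G_{n,a,f_0}$ tends to zero uniformly over $\mathcal P$. Then $k_n\omega(h_n)\to0$. In particular, (4.2) holds if and only if $k_n\omega(h_n)\to0$.*

For example, let $\omega(r)=Lr^{\beta-1}$ with $1<\beta\le2$. The condition becomes $k_n=o(n^{(\beta-1)/(\beta+d-1)})$, that is, $\ell_n\,n^{\beta/(\beta+d-1)}\to\infty$. So (4.2) covers every rate from $n^{1/d}$ up to, but excluding, the classical minimax rate $n^{\beta/(\beta+d-1)}$ of boundary estimation (Korostelev and Tsybakov, 1993). By (iii) that rate is itself attained. For $\beta=2$, the choice $k_n\asymp n^{1/(d+1)}$ gives the DEA rate $n^{2/(d+1)}$.

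### 4.2 Bias-corrected estimator and confidence interval

The only unknown in (4.2) is the FDH constant $\mu$. As in the extreme value approach of Daouia, Florens and Simar (2010), it can be estimated from an intermediate order statistic. Put
$$\hat s_n=M^{-1/d}\big(\hat\theta_{(M)}-\tilde\theta_{n,k_n}\big).$$
Let $Q_\alpha$ be an $\alpha$-quantile of $W_{d,k_n}$. It depends only on $(d,k_n,\alpha)$.

**Corollary 4.1.** *Let $k_n\omega(h_n)\to0$ and $0<\alpha<1$. Uniformly over $\mathcal P$, the interval*
$$\big[\tilde\theta_{n,k_n}-\hat s_nQ_{1-\alpha/2},\ \ \tilde\theta_{n,k_n}-\hat s_nQ_{\alpha/2}\big]$$
*covers $\theta_0$ with probability tending to $1-\alpha$ and has length $O_P(\ell_n)$. The estimator $\tilde\theta_{n,k_n}-\hat s_nQ_{1/2}$ is asymptotically median unbiased.*

*Proof.* Take any sequence of models in $\mathcal P$. We have $M\to\infty$ and $M/n\to0$. Hence (A.3) below, with $M$ in place of $k$, gives $(n\mu/M)^{1/d}(\hat\theta_{(M)}-\theta_0)\to1$ in probability. Since $\tilde\theta_{n,k_n}-\theta_0=O_P(n^{-1/d})$, it follows that $(n\mu)^{1/d}\hat s_n\to1$ in probability.

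Pass to a subsequence on which $k_n$ is constant or tends to infinity. By Theorem 4.1, the variables $k_n^{1-1/d}(\tilde\theta_{n,k_n}-\theta_0)/\hat s_n$ and $k_n^{1-1/d}W_{d,k_n}$ have the same continuous limit law. Their distribution functions therefore merge uniformly, and $Q_\alpha=O(k_n^{1/d-1})$. The claims follow. □

## 5 Comparison with the FDH estimator

By (2.1) and (4.2), all orders share the same normalization. They can therefore be compared through $W_{d,k}$ alone.

### 5.1 One input and one output

Here the limit of the JS estimator is explicit.

**Proposition 5.1.** *$W_{2,2}$ has the law of $\sqrt\Gamma\,\{1-\gamma U_1-(1-\gamma)U_2\}$. The four variables are independent, $\Gamma$ has density $t\exp(-t)$ on $(0,\infty)$, $U_1$ has density $2u$ on $(0,1)$, and $U_2,\gamma$ are uniform on $(0,1)$. Consequently*
$$EW_{2,2}=\tfrac58\,EW_{2,1},\qquad EW_{2,2}^2=\tfrac49\,EW_{2,1}^2.$$

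*Proof.* By Step 1 of Appendix A.2 we may measure along the first axis. Write two consecutive vertices of $\Pi$ as $c-(0,bU_1)$ and $c-(bU_2,0)$, where $b=\sigma(c)$. Their segment meets the first axis when $c^{(2)}=\gamma bU_1$ for some $\gamma\in(0,1)$, and it does so at $b\{1-\gamma U_1-(1-\gamma)U_2\}$.

No other point dominates $c$ with probability $\exp(-b^2)$. By the Mecke formula, $(b,U_1,U_2,\gamma)$ therefore has density $4b^3\exp(-b^2)U_1$. This is the stated law, with $\Gamma=b^2$. The expression in braces has mean $5/12$ and second moment $2/9$. Finally, $E\sqrt\Gamma=\frac32EW_{2,1}$ and $E\Gamma=2EW_{2,1}^2$. □

**Remark 3.** By the same computation and the coupling in Appendix A.2, the slope of the interpolating segment divided by the true slope converges in law to $U_2/U_1$. So the facet slope, which JS use to estimate $\kappa$, is inconsistent even for $p=q=1$. Corollary 4.1 avoids it.

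### 5.2 Many inputs and outputs

**Theorem 5.1.** *For each fixed $k\ge1$, as $d\to\infty$,*
$$W_{d,k}\to\tau_k:=\frac{(k-1)^{k-1}}{k^k}\quad\text{in probability},$$
*where $\tau_1=1$.*

Relative to the FDH, the limiting error in high dimension is multiplied by $1/4$ for pairs, by $4/27$ for triples and by $27/256$ for groups of four. This is an iterated limit, in which $n\to\infty$ first.

## 6 Conclusion

Convexifying small groups of firms that dominate a common plan gives a chain of estimators between FDH and DEA. Under Assumptions 1–2, each fixed order has a limit law with the FDH constant as its only parameter. Growing orders extend this approximation to all the faster rates at which a uniform approximation is possible.

Our results are asymptotic and concern one frontier point. Choosing a growing order requires a bound on $\omega$, and we have not studied data-driven choices. For $d\ge3$ we do not claim that the estimated frontier is continuous. We have also left open whether (2.3) holds for the Delaunay interpolation when $p=1$ and $q\ge2$.

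## A Appendix: Proofs

We use two standard facts; see Last and Penrose (2017) for the first and Reiss (1993) for the second.

- *Mecke formula.* For a Poisson process, the expected sum of a nonnegative function over ordered $j$-tuples of distinct points is the integral of its expectation, with the $j$ points added to the process, against the $j$-fold product of the intensity measure.
- *Poisson approximation.* If $n$ iid points have intensity $\lambda_n$ (that is, $n$ times their density), their restriction to a set $B$ is within total variation distance $n^{-1}\int_B\lambda_n+\int_B|\lambda_n-\lambda|$ of a Poisson process of intensity $\lambda$ on $B$.

Uniformity over $\mathcal P$ is proved by letting the model depend on $n$. Constants $C$ do not depend on $n$ or on the model.

### A.1 Localization

Let $k=k_n$ with $k/n\to0$. This holds whenever $k_n\omega(h_n)=O(1)$. Use the coordinates
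$$\xi^{(j)}=(n\mu/k)^{1/d}a^{(j)}(w-w_0)^{(j)},$$
which preserve dominance and convex combinations. The sample has intensity $k\,d!\,f/f_0$. The ray of interest becomes $\{te\}$, where $e^{(j)}=a^{(j)}v^{(j)}$, so that $e\ge0$ and $\sigma(e)=1$. Put
$$T(S)=\inf\{t:te\in\operatorname{conv}S+\mathbb R^d_+\},\qquad T_n=(n\mu/k)^{1/d}(\tilde\theta_{n,k}-\theta_0).$$
Let $\hat t\ge0$ be the FDH error on the same scale.

We treat at the same time the *Poisson case*. There the configuration is $k^{-1/d}\Pi$, the set $\Psi$ is $\{\sigma\ge0\}$, and $e$ is any vector with $e\ge0$ and $\sigma(e)=1$. There is no safeguard, and $T_n$ is the infimum of $T(S)$ over groups with $\#S\le k$.

Let $\delta=1/(40d^2)$. By Assumptions 1–2 and the concavity of $\omega$, there is $\rho>0$ such that (F1) and (F2) below hold with $\rho_n=\rho/h_n$. In the Poisson case take $\rho_n=\infty$ and $\omega=0$.

**(F1)** For $|\xi|\le4\rho_n$: if $\xi\in\Psi$ then $\sigma(\xi)\ge-\delta|\xi|$, and if $\sigma(\xi)>\delta|\xi|$ then the intensity at $\xi$ is at least $k$.

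**(F2)** On any fixed ball and for large $n$, $\Psi$ contains $\{\sigma>C\omega(h_n)\}$ and is contained in $\{\sigma\ge-C\omega(h_n)\}$, with $C$ depending on the ball. The intensity on this part of $\Psi$ is $k\,d!\,(1+o(1))$ uniformly.

**(F3)** If $\xi\in\Psi$, $\xi\le c$ and $|c^+|\le\rho_n$, then $|\xi|\le3|c^+|$.

To prove (F3), suppose first that $|\xi|\le4\rho_n$. Then $|\xi|=2|\xi^+|-\sigma(\xi)\le2|c^+|+\delta|\xi|$, which suffices. Otherwise, the segment from $\xi$ to $c^+$ lies in $\Psi$, lies below $c^+$, and contains a point of norm $4\rho_n$. This contradicts the first case.

**Lemma A.1.** *For each $\varepsilon>0$ there is $R\ge1$ such that, for large $n$ and with probability at least $1-\varepsilon$,*
$$T_n=\min\big\{T(S):S\text{ a group},\ \#S\le k,\ |(\textstyle\bigvee S)^+|\le R\big\}\le\delta R. \tag{A.1}$$
*The minimum depends only on the points with $|\xi|\le3R$.*

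*Proof.* The last sentence follows from (F3). Consider the boxes
$$B_j=\Big\{\xi:\ \tfrac1{2d}\le\xi^{(j)}\le\tfrac1d,\ \ -9\delta\le\xi^{(i)}\le-8\delta\ \text{ for }i\ne j\Big\},\qquad j=1,\dots,d.$$
On them $|\xi|\le1$ and $\sigma(\xi)>\delta$. By (F1), the number of points in $rB_j$ has mean at least $kr^d\operatorname{vol}(B_j)$ when $r\le\rho_n$. Its variance is at most its mean.

For large $R$, the inequalities of Chebyshev and Markov show that the following hold with probability at least $1-CR^{-d}-o(1)$:

(a) each $rB_j$, with $r=\delta R$ or $r=2^lR\le\rho_n$ for an integer $l\ge0$, contains more than $k$ points;

(b) each $\rho_nB_j$ contains more than $M$ points, and $N(R\mathbf 1)\le M$.

For (b), which is not needed in the Poisson case, note that $k\rho_n^d=n\rho^d$ and $M=o(n)$. Also $EN(R\mathbf 1)=O(k)=o(M)$ by (F2) and (F3).

Any $c\ge0$ with $|c|\ge r$ is dominated by the whole of some box $rB_j$. Hence $\hat t\le\delta R$ by (a). Write $c=\bigvee S$. By (b), a group passing the safeguard has $|c^+|<\rho_n$, and a group with $|c^+|\le R$ passes it.

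A vertex dominating $\hat te$ forms a one-point group with $|c^+|\le R$ and $T(S)\le\hat t$. So it remains to rule out groups with $\#S\le k$, $T(S)\le\delta R$ and $R<r:=|c^+|\le\rho_n$.

For such a group choose $m\in\operatorname{conv}S$ with $m\le\delta Re$. We have $m\le c$, and $\sigma(m)\ge-3\delta r$ by (F1) and (F3). Therefore
$$r\le|m^+|+|c-m|\le\delta r+\sigma(c)+3\delta r.$$
Since $\sigma(c)=r-|c^-|$, this gives $|c^-|\le4\delta r$. Choose $r'=2^lR$ with $r'\le r<2r'$, and $j$ with $c^{(j)}\ge r/d$. Every point of $r'B_j$ dominates $c$. By (a), $\#S=N(c)>k$, a contradiction. □

### A.2 Proof of Theorem 4.1

**Step 1: the variables $W_{d,k}$ for finite $k$.** Consider the Poisson case. By Lemma A.1 the infimum $T_n$ is almost surely finite and attained. It is positive because every point has $\sigma>0$.

We have $T(S+se)=T(S)+s$. By Fubini's theorem, the $j$-tuples with $T(S)=t$ form a Lebesgue null set for each $t$. By the Mecke formula, $T_n$ has no atoms.

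Almost surely $\{T_n\le t\}=\{te\in k^{-1/d}H_k\}$. The law of $H_k$ is invariant under translations parallel to $\{\sigma=0\}$, so the probability of this event does not depend on $e$. Thus $k^{1/d}T_n$ has the law of $W_{d,k}$ for every $e$.

**Step 2: fixed $k$.** By (F2), the intensity of the sample converges in $L^1$ on $\{|\xi|\le3R\}$ to that of $k^{-1/d}\Pi$. The two configurations can be coupled to agree on this ball with probability tending to one. When they agree, the minima in (A.1) agree. The total variation distance between the two versions of $T_n$ is therefore at most $2\varepsilon+o(1)$. With Step 1, this proves (ii) for fixed $k$.

**Step 3: the problem (4.1).** The $z_i$ are almost surely dense in the hyperplane, so $V(b)<\infty$. The map $(z,u)\mapsto(bz,b^{1-d}u)$ preserves the intensity, so $V(b)$ has the law of $b^{1-d}V(1)$.

Let $V_\nu(b)$ be the value of (4.1) when the first constraint is relaxed to $|\sum\gamma_iz_i|\le\nu$. We claim that almost surely
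$$V_\nu(b)\uparrow V(b)\ \text{ as }\nu\downarrow0,\quad\text{and the infimum }V(b)\text{ is attained}. \tag{A.2}$$
For feasible weights, $c=\bigvee_{\gamma_i>0}z_i$ satisfies $c\ge\sum\gamma_iz_i$, so $|c^+|\le b+\nu$. Every point with positive weight thus has $|z_i|=2|z_i^+|\le2(b+\nu)$.

Take feasible weights $\gamma^l$ for $\nu_l\downarrow0$ whose values tend to $t=\lim_{\nu\downarrow0}V_\nu(b)$. They use only finitely many points with $u_i\le U$, and for large $l$ they give weight at most $(t+1)/U$ to the others. So a subsequence converges in $\ell^1$ to probability weights $\gamma$, with $\sum\gamma_iz_i=0$ and $\sum\gamma_iu_i\le t$.

Each finite subset of the support of $\gamma$ lies in the support of some $\gamma^l$, and so satisfies the second constraint of (4.1). In finite dimension, the mean of a distribution belongs to the convex hull of any set carrying it. We may therefore replace $\gamma$ by finitely supported weights with the same mean. This proves (A.2).

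Attainment gives $V(1)>0$. Adding $s$ to all the $u_i$ of a finite set adds $s$ to the optimal value over that set. As in Step 1, $V(1)$ has no atoms.

**Step 4: $k\to\infty$.** Whenever $k\to\infty$ and $k/n\to0$, we have for each $R$
$$\sup_{|c^+|\le R}\big|N(c)/k-(\sigma(c)^+)^d\big|\to0\quad\text{in probability}. \tag{A.3}$$
Indeed, by (F3) only the points with $|\xi|\le3R$ are counted. By (F2) and Chebyshev's inequality, the distribution function of their counting measure, divided by $k$, converges pointwise in probability. The limit is continuous, so monotonicity makes the convergence uniform.

Now let $k\omega(h_n)\to0$. We show that $kT_n\to V(1)$ in law, both for the sample and in the Poisson case. Fix $t,\nu>0$ and $\varepsilon\in(0,1/2)$, and take $R$ from Lemma A.1. Choose $U\ge2t$ with $12Rt/U<\nu$. Take it so large that, with probability at least $1-\varepsilon$, some solution of $V(1-\varepsilon)$ uses only points with $u_i\le U$.

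Write $\xi=z+(u/k)e$ with $\sigma(z)=0$, so that $d\xi=k^{-1}dz\,du$. By (F2), on $\{|z|\le6R,\ |u|\le U\}$ the intensity converges in $L^1$ to $d!\,1\{u>0\}$. Couple the configuration on this set with the process in (4.1).

A point of $\Psi$ with $|\xi|\le3R$ has $|z|\le6R$ and $u\ge-o(1)$. So when the coupling succeeds, all points of the configuration in that ball have $u>0$. The next two arguments hold outside an event of probability at most $2\varepsilon+o(1)$.

*Upper bound.* Take the points of the above solution of $V(1-\varepsilon)$. They have $|z_i|\le2$, so they belong to the configuration. Their maximum $c=\bigvee\xi_i$ satisfies
$$0\le\textstyle\bigvee z_i\le c\le\bigvee z_i+(U/k)e.$$
Hence $|c^+|=\sigma(c)\le1-\varepsilon/2$ for large $n$, and $N(c)\le k$ by (A.3). The group of all points dominating $c$ enters (A.1), and its convex hull contains $k^{-1}V(1-\varepsilon)e$. So $kT_n\le V(1-\varepsilon)$.

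*Lower bound.* Suppose $kT_n\le t$. Some group in (A.1), with maximum $c$, carries weights with $\sum\gamma_i\xi_i\le(t/k)e$. It follows that $\sum\gamma_iu_i\le t$. Since $z_i\le\xi_i$, we also have $|\sum\gamma_iz_i|\le2t/k$, and $\sigma(\bigvee z_i)\le\sigma(c)\le1+\varepsilon$ by (A.3).

The points with $u_i>U$ have total weight at most $t/U\le1/2$. Delete them and renormalize. The mean of $u$ remains at most $t$. The mean of $z$ has norm at most $4t/k+12Rt/U$, which is below $\nu$ for large $n$. The remaining points belong to the coupled process, so $V_\nu(1+\varepsilon)\le t$.

Together, the two bounds give
$$\Pr\{V(1-\varepsilon)\le t\}-2\varepsilon-o(1)\le\Pr\{kT_n\le t\}\le\Pr\{V_\nu(1+\varepsilon)\le t\}+2\varepsilon+o(1).$$
Let $n\to\infty$, then $\nu\downarrow0$, then $\varepsilon\downarrow0$. By Step 3, $kT_n\to W_{d,\infty}$ in law.

In the Poisson case this completes (i). Since the limit is continuous, (4.2) follows when $k_n\to\infty$. Every subsequence of $(k_n)$ has a further subsequence that is constant or tends to infinity, so (ii) is proved.

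**Step 5: part (iii).** Let $k\omega(h_n)=O(1)$. By (F2) there is $C_R$ such that, on $\{|\xi|\le7R\}$, the set $\Psi$ lies between $\{u\ge C_R\}$ and $\{u\ge-C_R\}$. Then (A.1) gives $kT_n\ge-C_R$.

If $k$ is bounded, (A.1) also bounds $kT_n$ from above. If $k\to\infty$, make the coupling on $\{|z|\le6R,\ C_R\le u\le C_R+U\}$, with $u$ shifted by $C_R$. The upper bound of Step 4 then gives $kT_n\le C_R+V(1-\varepsilon)$. Thus $kT_n=\mu^{1/d}(\tilde\theta_{n,k}-\theta_0)/\ell_n$ is bounded in probability. □

### A.3 Proof of Theorem 4.2

Suppose that $k_n\omega(h_n)\ge c_0>0$ along a subsequence. Start from a model with $\theta_0=1$, frontier $a'(w-w_0)=0$, and constant density $f_0$ on the part of $\Psi$ within distance $2/K$ of $w_0$. Such a model lies in $\mathcal P$ when $K$ is large. Passing to a further subsequence, assume that $G_{n,a,f_0}$ converges to a law with distribution function $G$.

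Write $w=w_0+z+uv$ with $a'z=0$. Let $\chi$ be smooth and supported in the unit ball, with $0\le\chi\le\chi(0)=1$. For small $\varepsilon$ and $\nu$, define a second model by the frontier
$$u=b_n(z):=\varepsilon\ell_n\,\chi\big(z/(\nu h_n)\big).$$
Move the probability mass under this bump to points of $\Psi$ farther than $2/K$ from $w_0$. The score becomes $\theta_0+\varepsilon\ell_n$.

We check that this model is in $\mathcal P$ with the same $(a,f_0)$. At distance $r$ from the new frontier point we have $|z|\le Cr$. Also $1-\chi(z)\le C\min(|z|,|z|^2)$, and concavity gives $\omega(h_n)\min(1,r/h_n)\le\omega(r)$. Hence
$$|b_n(z)-b_n(0)|\le\frac{C\varepsilon}{\nu^2k_n}\,r\min(1,r/h_n)\le\frac{C\varepsilon}{\nu^2c_0}\,r\omega(r).$$
Choose $\nu^2=C\varepsilon/c_0$, so that Assumption 1 holds. The gradient of $b_n$ is $O(\varepsilon/\nu)=O(\sqrt\varepsilon)$, so free disposability holds for small $\varepsilon$. Assumption 2 holds because the density is still $f_0$ near the frontier point.

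Since $n\ell_nh_n^{d-1}=1$, the total variation distance between the two laws of the sample is at most
$$Cn\varepsilon\ell_n(\nu h_n)^{d-1}\le C'\varepsilon^{(d+1)/2}.$$
The variable $(\theta_n^*-1)/\ell_n$ has limit $G$ in the first model and $G(\cdot-\varepsilon)$ in the second. Therefore $G(t)-G(t-\varepsilon)\le C'\varepsilon^{(d+1)/2}$ for all $t$.

Covering a bounded interval by $O(1/\varepsilon)$ intervals of length $\varepsilon$ shows that its $G$-probability is $O(\varepsilon^{(d-1)/2})$, hence zero. This is impossible. The last assertion of the theorem follows from Theorem 4.1(i)–(ii). □

### A.4 Proof of Proposition 2.1

Replace $w$ by $n^{1/d}(w-w_0)$. These coordinates differ from those of A.1 with $k=1$ by a diagonal map that is bounded, together with its inverse, uniformly over $\mathcal P$. The argument below applies both to the sample and to the Poisson process. We first show that, for large $R$ and then large $n$, two events have probability arbitrarily close to one.

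(a) *Every closed Euclidean ball of radius $R$ in $v^\perp$ that contains 0 has the projection of a vertex in its interior.*

Choose finitely many $\zeta$ with $a'\zeta=0$ whose projections form a $1/3$-net of the unit ball. Let $\delta_1>0$ be a small constant. By (F2) and (F3), the part of $\Psi$ below $R(\zeta+\delta_1v)$ lies within distance $R/3$ of $R\zeta$. Its mean number of points is $\mu(\delta_1R)^d+o(1)$, and if it contains a point it contains a vertex. This proves (a).

(b) *The vertices with $\|\pi w\|\le2R$ are determined by the points in a fixed ball.*

For a suitable $C$, all $w$ with $\|\pi w\|\le2R$ and $a'w\ge CR$ lie above one point $c$ with $a'c=R$ and $|c|=O(R)$. With high probability some point of the configuration strictly dominates $c$, so none of these $w$ is a vertex. The other $w$ with $\|\pi w\|\le2R$ lie below $C'R\mathbf 1$, and the part of $\Psi$ below that point is bounded by (F3). This proves (b).

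Now solve (2.2) using only the vertices with $\|z_i\|\le2R$. By (a), each open half-space bounded by a hyperplane through 0 contains one of these $z_i$, so the problem is feasible. Linear programming duality gives $\alpha_0\ge0$ and $\alpha_1$ with $\|z_i\|^2\ge\alpha_0+\alpha_1'z_i$ for these vertices, with equality where $\gamma_i>0$.

The ball $\{\|z\|^2\le\alpha_0+\alpha_1'z\}$ contains 0 and has none of these $z_i$ in its interior. By (a) its radius is less than $R$. All the other vertices thus project strictly outside it, and the full problem has the same solutions. The solution is almost surely unique, since the $z_i$ are in general position.

By (b), the error is with high probability a function of the points in a fixed ball, and it is the same function for the sample and for the Poisson process. Poisson approximation and (F2) give the convergence in total variation.

On the event (a), $D(a,f_0)\le t$ requires a Poisson point with $\|\pi w\|\le2R$ and $0\le a'w\le t$. This has probability at most $CR^{d-1}t$, which proves the second assertion.

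Finally let $p\ge2$, and consider linear frontiers with $f_0$ fixed. The slope of $g$ along a basis vector $v_j$ of $v^\perp$ is $-\|x_0\|a'v_j$. Let the input part of $a$ tend to $x_0/\|x_0\|^2$, keeping the output part fixed and all slopes nonzero. The slopes along the $p-1$ basis vectors in $x_0^\perp$ tend to zero, so $\kappa\to0$, while the models stay in one class $\mathcal P$. Under (2.3), $D(a,f_0)$ would tend to zero in probability. This contradicts the second assertion. □

### A.5 Proof of Theorem 5.1

The case $k=1$ follows from $\Pr\{W_{d,1}>t\}=\exp(-t^d)$. Let $k\ge2$ and $e=\mathbf 1/d$. Note that $\tau_j$ decreases in $j$.

**Lower bound.** Let $0<t<\tau_k$. Choose $\varepsilon>0$ with $\{t+k\varepsilon(1+\varepsilon)\}(1+\varepsilon)^{k-1}<\tau_k$. If $W_{d,k}\le t$, some group $\{\xi_1,\dots,\xi_j\}$ with $j\le k$ carries weights with $\sum\gamma_i\xi_i\le te$.

Put $c=\bigvee\xi_i$ and $m_i=c-\xi_i\ge0$, so that $\sigma(m_i)\le\sigma(c)$. Round each $\gamma_i$ up to the next multiple $\gamma_i'$ of $\varepsilon$. The number of possible $\gamma'$ does not depend on $d$, and
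$$s:=te-c+\sum\gamma_i'm_i\ge0,\qquad \sigma(s)\le t+k\varepsilon\sigma(c).$$

In each coordinate one of the $m_i$ vanishes, which gives $j^d$ patterns. For fixed $\gamma'$ and a fixed pattern, the map from $(\xi_i)$ to $s$ and the other $(j-1)d$ entries of $(m_i)$ preserves volume. So, for fixed $\gamma'$, the tuples of this kind with $\sigma(c)\le b$ have intensity measure at most
$$A_j(b)=(d!)^j\,j^d\,\frac{(t+k\varepsilon b)^d}{d!}\,\frac{(jb)^{(j-1)d}}{((j-1)d)!}=\exp(o(d))\left\{\frac{(t+k\varepsilon b)\,b^{j-1}}{\tau_j}\right\}^d.$$
Here we used Stirling's formula, and the $o(d)$ term does not depend on $b$.

A tuple is a group with probability $\exp(-\sigma(c)^d)$. By the Mecke formula, with $C$ independent of $d$,
$$\Pr\{W_{d,k}\le t\}\le C\sum_{j\le k}\Big[A_j(1+\varepsilon)+\sum_{l\ge1}A_j(l+1+\varepsilon)\exp\{-(l+\varepsilon)^d\}\Big]\to0.$$

**Upper bound.** We use a weighted second moment argument. Let $t>\tau_k$. Choose a small $\varepsilon>0$ such that $t_1=t-\varepsilon$ and $b=1-2\varepsilon$ satisfy $t_1b^{k-1}>\tau_k$.

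Define an exchangeable vector $X\in\mathbb R^k$ as follows. Choose an index $J$ uniformly and put $m_J=0$. Let the other $m_i$ be exponential with mean $bk/(k-1)$ and let $s$ be exponential with mean $t_1$, all independent. With $\bar m$ the average of the $m_i$, set
$$X_i=t-s+\bar m-m_i.$$
Then $k^{-1}\sum X_i\le t$, $EX_i=\varepsilon$ and $E\max_iX_i=1-\varepsilon$.

Given $J$, the map from $(s,(m_i)_{i\ne J})$ to $X$ preserves volume, and $J$ is the index of the largest $X_i$. So the differential entropy of $X$ is
$$\mathcal H_k=\log k+(k-1)\Big(1+\log\frac{bk}{k-1}\Big)+1+\log t_1=k+\log\frac{t_1b^{k-1}}{\tau_k}.$$
Write $\mathcal H_k=k(1+2\zeta)$, where $\zeta>0$.

The density of $X$ and its marginal densities are bounded and decay exponentially, so their logarithms have finite expectations. Let $\mathcal H_j$ be the entropy of $j$ components. By exchangeability, and because conditioning reduces entropy, $\mathcal H_j-\mathcal H_{j-1}$ is nonincreasing. Hence $\mathcal H_j\ge j(1+2\zeta)$, which is the inequality of Han (1978).

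Dilate $\Pi$ by the factor $d$. Its intensity becomes $\lambda=d!/d^d\ge\exp(-d)$, and $te$ becomes $t\mathbf 1$. Let $\Phi$ be the density of a $k\times d$ matrix whose columns are independent copies of $X$, and let $\Phi_I$ be the marginal density of the rows in $I$. Let $\mathcal E$ be the set of matrices such that

- every row has a positive sum and every column has average at most $t$;
- the average of the column maxima is at most $1-\varepsilon/2$;
- $\Phi_I\le\exp\{-d\,(\#I)(1+\zeta)\}$ for every nonempty $I$.

This set is invariant under row permutations. By the law of large numbers, $\int_{\mathcal E}\Phi\to1$.

Regard ordered $k$-tuples of distinct points of the process as matrices, and let $Z$ be the sum of $\lambda^{-k}\Phi1_{\mathcal E}$ over them. The Mecke formula gives $EZ\to1$. Sorting pairs of tuples by the number $j$ of common points, it also gives
$$\operatorname{Var}Z=\sum_{j=1}^k\binom kj^2j!\,\lambda^{-j}\int\Big(\int\Phi1_{\mathcal E}\,d\xi_{j+1}\cdots d\xi_k\Big)^2d\xi_1\cdots d\xi_j.$$
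The inner integral is at most $\Phi_{\{1,\dots,j\}}$, and it vanishes unless that density is at most $\exp\{-dj(1+\zeta)\}$. So the $j$-th term is $O(\exp(-dj\zeta))$, and $Z\to1$ in probability.

For a tuple in $\mathcal E$, the mean number of further points dominating its maximum is at most $(1-\varepsilon/2)^d$. The tuples that are not groups therefore contribute at most this amount to $EZ$. Hence, with probability tending to one, some tuple in $\mathcal E$ is a group. Its average dominates $t\mathbf 1$, so $W_{d,k}\le t$. □

## References

Aaron, C. and Bodart, O. (2016). Local convex hull support and boundary estimation, *Journal of Multivariate Analysis* **147**, 82–101.

Chavas, J.-P. and Kim, K. (2015). Nonparametric analysis of technology and productivity under non-convexity: a neighborhood-based approach, *Journal of Productivity Analysis* **43**, 59–74.

Daouia, A., Florens, J.-P. and Simar, L. (2010). Frontier estimation and extreme value theory, *Bernoulli* **16**, 1039–1063.

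Deprins, D., Simar, L. and Tulkens, H. (1984). Measuring labor inefficiency in post offices. In M. Marchand, P. Pestieau and H. Tulkens (eds.), *The Performance of Public Enterprises*, North-Holland, 243–267.

Farrell, M. J. (1957). The measurement of productive efficiency, *Journal of the Royal Statistical Society, Series A* **120**, 253–281.

Getz, W. M. and Wilmers, C. C. (2004). A local nearest-neighbor convex-hull construction of home ranges and utilization distributions, *Ecography* **27**, 489–505.

Hall, P., Park, B. U. and Turlach, B. (2002). Rolling-ball method for estimating the boundary of the support of a point-process intensity, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **38**, 959–971.

Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points, *Bernoulli* **15**, 614–633.

Han, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations, *Information and Control* **36**, 133–156.

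Jeong, S.-O. and Simar, L. (2006). Linearly interpolated FDH efficiency score for nonconvex frontiers, *Journal of Multivariate Analysis* **97**, 2141–2161. Statements and numbering are quoted from the version issued as IAP Technical Report 0502.

Kneip, A., Park, B. U. and Simar, L. (1998). A note on the convergence of nonparametric DEA estimators for production efficiency scores, *Econometric Theory* **14**, 783–793.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*, Springer.

Kuosmanen, T. (2001). DEA with efficiency classification preserving conditional convexity, *European Journal of Operational Research* **132**, 326–342.

Kuosmanen, T., Monge, J. F., Ruiz, J. L. and Zhou, X. (2026). Piece-wise linear isotonic regression, arXiv:2605.14943.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*, Cambridge University Press.

Park, B. U., Simar, L. and Weiner, Ch. (2000). The FDH estimator for productivity efficiency scores: Asymptotic properties, *Econometric Theory* **16**, 855–877.

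Pfanzagl, J. (2000). On local uniformity for estimators and confidence limits, *Journal of Statistical Planning and Inference* **84**, 27–53.

Reiss, R.-D. (1993). *A Course on Point Processes*, Springer.

Scarf, H. (1973). *The Computation of Economic Equilibria*, Yale University Press.
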